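\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{lmodern,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Streaming Bayesian inference in arbitrary symmetric models:\\
marginals are all that a small memory can keep}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to run Bayesian inference on a stream of mini-batches is to keep only the marginals of the posterior after each batch. We show that symmetry alone makes this procedure optimal. Take a signal with $N$ i.i.d.\ coordinates in a finite alphabet, a bounded number of batches, and \emph{any} likelihood that is invariant under relabelling of the coordinates. If an arbitrarily small random fraction of the signal is revealed with each batch, then no learner with $o(N\log N)$ bits of memory does asymptotically better, whatever its computing power. When batches may be revisited, expectation propagation is optimal in the same sense. The scale $N\log N$ cannot be improved in general. For Gaussian priors and noisy rotation-invariant likelihoods, such as Gaussian mixture clustering, we raise it to $N^2$ in the one-pass case. As an application, in every sparse planted factor model, no algorithm that makes boundedly many passes and stores a vanishing fraction of the data can beat belief propagation with vanishing side information.
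\end{abstract}

\section{Introduction}
\label{sec:intro}
A Bayesian learner that receives its data in mini-batches cannot afford to carry the full posterior from one batch to the next. The usual remedy is to replace the posterior by a product measure and use it as the next prior. This idea underlies assumed density filtering \cite{opper,boyen} and streaming variational Bayes \cite{broderick}. When the data can be revisited, it leads to expectation propagation (EP) \cite{minka}.

Manoel, Krzakala, Tramel and Zdeborov\'a \cite{mktz} studied the version that keeps the exact marginals, which they call the mini-batch program. They described its error for Gaussian generalized linear models and low-rank factorization, and found when their Mini-AMP algorithm attains that error. Their notion of optimality, however, is relative to procedures that keep marginals. A learner with the same memory could instead keep posterior samples, sketches, selected data points, or any coded summary of the batch. Is the error of the mini-batch program a limit of streaming inference, or only a limit of the product approximation?

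Two lines of work bear on this question. Memory lower bounds are known for specific problems, including parities \cite{raz}, regression \cite{steinhardt,sharan,openai1} and tensor PCA \cite{dudeja}. They determine orders of magnitude rather than the optimal error. Exact optimality of message passing is known, again in specific models, among first-order methods \cite{cmw,montanariwu} and low-degree polynomials \cite{montanariwein,fu}. Here we restrict only the memory of the learner, and we allow the likelihood to be arbitrary apart from a symmetry.

We make four contributions. (i) We prove that a summary of $o(N\log N)$ bits of a permutation-symmetric observation cannot bring the entropy of the signal below its mean-field value (Theorem~\ref{thm:entropy}). (ii) We deduce that the mini-batch program is optimal among all one-pass learners with that much memory (Theorem~\ref{thm:onepass}). (iii) We show that EP is optimal for every bounded schedule of repeated visits (Theorem~\ref{thm:ep}). This makes the thresholds of belief propagation in sparse models unconditional barriers for such learners (Corollary~\ref{cor:sparse}). (iv) Under rotation symmetry we extend the one-pass result to $o(N^2)$ bits (Theorem~\ref{thm:gauss}), which covers the clustering model of \cite{mktz}. No proof uses a replica formula or a state evolution, so the results also hold where neither is known.

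The closest precedent for (i) is \cite{openai2}, where posterior replicas bound the information in a short message, up to constant factors, for noiseless Gaussian regression. We combine replicas with a count of group orbits, which removes the dependence on the model and gives the exact leading term. We also use the pinning method of \cite{montanari,raghavendra,coja} and the comparison of internal and external information from \cite{barak}.

\section{Problem setting}
\label{sec:setting}
The signal $x\in\X^N$ has i.i.d.\ coordinates with law $P_X$, of full support on a fixed alphabet of size $q\ge2$. The data are mini-batches $D_1,\dots,D_B$ with likelihoods $W_b(D_b|x)$. They take values in standard Borel spaces and may depend on $N$ in any way. Unless stated otherwise, they are independent given $x$. Logarithms are natural.

We call an observation $Z$ \emph{symmetric} if the permutations $\pi$ of $\{1,\dots,N\}$ act on its range so that $(\pi x,\pi Z)$ has the law of $(x,Z)$. Our only structural assumption is that $(D_1,\dots,D_B)$ is symmetric, with $\pi$ acting on each batch separately.

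\paragraph{Visits and hints.}
The batches are visited in a fixed order $b_1,\dots,b_T$. One pass means $T=B$ and $b_t=t$. Fix $\eps\in(0,1]$ and let $L=\lceil\eps N\rceil$. Visit $t$ comes with a \emph{hint} $S_t$: a number is drawn uniformly from $\{0,\dots,L-1\}$, that many indices are drawn uniformly with replacement, and these indices are revealed with the values of $x$ at them. We write $D_b^t$ for batch $b$ together with the hints received at its visits up to time $t$.

Hints are the usual device for breaking global symmetries. Every learner receives them and is free to ignore them, so our lower bounds also hold in the model without hints.

\paragraph{Learners.}
A learner with $m$ bits has states $M_t\in\{0,1\}^m$, where $M_0$ is constant and $M_t$ is an arbitrary function of $(M_{t-1},D_{b_t}^t)$. Its output $\hat x$ is an arbitrary function of $(M_{T-1},D_{b_T}^T)$. Time and working space during a visit are unlimited. The risk is
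\[
\risk=\frac1N\sum_{i=1}^N\E\,\ell(x_i,\hat x_i),
\]
where $\ell$ is any continuous loss with values in $[0,1]$ and actions in a compact metric space. Randomization does not help, since the coins can be fixed at a favourable value. We therefore take competing learners to be deterministic.

\paragraph{The mini-batch program.}
Fix a precision $\eta\in(0,1/2]$. For a law $\nu$ on $\X$, define $r(\nu)$ by rounding each probability up to a multiple of $\eta/q$ and normalizing. Then $r(\nu)\ge e^{-\eta}\nu$ pointwise, and the range $\mathcal L$ of $r$ has at most $(q/\eta+2)^q$ elements. Starting from $\mu_i^0=P_X$, the program computes
\begin{equation}
\nu^k(x)\propto W_k(D_k|x)\,\mathbf 1\{x\text{ agrees with }S_k\}\prod_{i=1}^N\mu_i^{k-1}(x_i),
\qquad \mu_i^k=r(\nu_i^k),
\label{eq:program}
\end{equation}
where $\nu_i^k$ is the $i$-th marginal of $\nu^k$. It outputs the Bayes actions for the $\mu_i^B$. This is the program of \cite{mktz} at finite precision, and it uses $O(N\log(1/\eta))$ bits. We write $\mu^k$ for the product of the $\mu_i^k$.

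\section{Generative models and the effect of hints}
\label{sec:models}
Symmetry holds whenever the coordinates have no preferred order. Examples are generalized linear models with any output channel and any design with exchangeable columns, multi-layer networks whose first layer is such a design, spiked matrices and tensors with i.i.d.\ noise, mixture models, block models and planted constraint satisfaction problems. Any channel at all becomes symmetric if it is applied to a random permutation of $x$ and the permutation is included in the data.

We use two consequences of the chain rule throughout. First, if $\rho$ is a $Z$-measurable law for $x$, then
\begin{equation}
\E\KL\big(P(\cdot|Z,M)\,\|\,\rho\big)=I(x;M|Z)+\E\KL\big(P(\cdot|Z)\,\|\,\rho\big).
\label{eq:split}
\end{equation}
Second, updating the true posterior and $\rho$ with the likelihood of a new observation does not increase their expected divergence. We also need the following form of the pinning lemma \cite{montanari,raghavendra,coja}.

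\begin{lemma}[Hints]\label{lem:hints}
Let $Y$ be any random variable, $S$ a hint drawn with fresh randomness, and $P_i$ the law of $x_i$ given $(Y,S)$.
\begin{enumerate}
\item[(a)] Let $\rho$ be a $Y$-measurable law on $\X^N$, and let $\nu_i$ be the marginals of $\rho$ conditioned on $S$. Then
\[
\sum_i\E\KL(P_i\|\nu_i)\le\eps^{-1}\,\E\KL\big(P(\cdot|Y)\,\|\,\rho\big).
\]
\item[(b)] If $S'$ reveals $u$ further uniformly random coordinates, then
\[
\sum_i\big[H(x_i|Y,S)-H(x_i|Y,S,S')\big]\le\eps^{-1}u\log q .
\]
In particular, $N^{-2}\sum_{i,j}I(x_i;x_j|Y,S)\le(\eps N)^{-1}\log q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i_1,i_2,\dots$ be the random indices. The divergence between the laws of $(x_{i_1},\dots,x_{i_L})$ under $P(\cdot|Y)$ and under $\rho$ is at most $\KL(P(\cdot|Y)\|\rho)$. By the chain rule, its expectation is $(L/N)\sum_i\E\KL(P_i\|\nu_i)$. This proves (a).

For (b), let $a(t)$ be the average over $i$ of the entropy of $x_i$ given $Y$ and the first $t$ revealed coordinates. This function is non-increasing with values in $[0,\log q]$, so $\sum_{t<L}[a(t)-a(t+u)]\le u\log q$. Multiply by $N/L$. The last claim is the case $u=1$.
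\end{proof}

\section{Main results}
\label{sec:results}
\subsection{What a small memory can hold}
The entropy of a posterior can be smaller than the sum of its marginal entropies by an amount of order $N$. The program discards this information at every step. Our first theorem says that every short summary must discard it too. The summary may depend on the signal beyond what the observation provides, which is what lets us iterate the bound.

\begin{theorem}[Mean-field entropy bound]\label{thm:entropy}
Let $N\ge2$, let $Z$ be a symmetric observation, and let $M$ be any discrete random variable. Let $S'$ reveal $\lceil\sqrt N\rceil$ fresh uniformly random coordinates. Then, with a constant $c_q$ depending only on $q$,
\begin{equation}
H(x|M)\ \ge\ \sum_{i=1}^NH(x_i|Z,M,S')-I(x;M|Z)-c_q\,\frac{H(M)+N}{\log N}.
\label{eq:entropy}
\end{equation}
\end{theorem}

\begin{proof}
Put $n=\lfloor\log N/(4\log q)\rfloor$, $u=\lceil\sqrt N\rceil$ and $\Lambda=q^n\log(N+1)$. By enlarging $c_q$ we may assume $n\ge1$. Given $(Z,M)$, draw $n$ independent replicas from $P(\cdot|Z,M)$. Arrange them as the columns of an array $X$, with rows $X_1,\dots,X_N\in\X^n$. Each replica has the same joint law with $M$ as $x$ does, so
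\begin{equation}
nH(x|M)\ge H(X|M)\ge H(X)-H(M).
\label{eq:e1}
\end{equation}

Let $P$ be the law of $X$, and let $Q$ be the law obtained by drawing the replicas from $P(\cdot|Z)$ instead. Joint convexity of the divergence gives $\KL(P\|Q)\le nI(x;M|Z)$. Since $Z$ is symmetric, $Q$ is invariant under permutations of the rows.

Let $\hat p$ be the empirical distribution of the rows, and $\mathsf h(\hat p)$ the entropy of that distribution. There are at most $e^\Lambda$ possible values of $\hat p$, and at least $e^{N\mathsf h(\hat p)-\Lambda}$ arrays share each value \cite[Section 11.1]{cover}. These arrays have equal $Q$-probability, so $-\log Q(X)\ge N\mathsf h(\hat p)-\Lambda$. Hence
\begin{equation}
H(X)=-\E\log Q(X)-\KL(P\|Q)\ge N\,\E\,\mathsf h(\hat p)-\Lambda-nI(x;M|Z).
\label{eq:e2}
\end{equation}

Now draw independent uniform indices $i_1,\dots,i_u$, and let $Y=(Z,M,i_1,\dots,i_u)$. Given $\hat p$ alone, each row $X_{i_j}$ has law $\hat p$. Therefore
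\begin{align}
u\,\E\,\mathsf h(\hat p)&\ge H(X_{i_1},\dots,X_{i_u}|\hat p,Y)\ \ge\ H(X_{i_1},\dots,X_{i_u}|Y)-\Lambda\nonumber\\
&=nH(x_{i_1},\dots,x_{i_u}|Y)-\Lambda\ \ge\ \frac{nu}{N}\sum_iH(x_i|Z,M,S')-\Lambda.
\label{eq:e3}
\end{align}
The equality uses the independence of the replicas given $Y$. The last step is the chain rule, in which each term is conditioned on fewer than $u$ revealed coordinates.

Combining \eqref{eq:e1}--\eqref{eq:e3} gives \eqref{eq:entropy} with last term $[H(M)+\Lambda(1+N/u)]/n$. Since $q^n\le N^{1/4}$, we have $\Lambda(1+N/u)=O(N)$.
\end{proof}

\subsection{Optimality of the mini-batch program}
To treat real-valued signals later, we allow weak dependence between batches in this subsection. Set
\[
\gamma=\frac1N\max_kI(D_k;D_1,\dots,D_{k-1}|x),
\]
which is zero for conditionally independent batches.

\begin{theorem}[One pass]\label{thm:onepass}
There is a constant $c_q'$ depending only on $q$ such that, with
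\[
\delta=\gamma+\eta+c_q'\,\frac{m+N\log(2/\eta)}{N\log N},
\]
every one-pass learner with $m$ bits satisfies
\begin{equation}
\risk(\mathrm{program})\le\risk(\mathrm{learner})+\sqrt{2(3/\eps)^B\delta}.
\label{eq:onepass}
\end{equation}
Moreover, for every $k\le B$,
\begin{equation}
K_k:=\E\KL\big(P(\cdot|M_k,\mu^k)\,\|\,\mu^k\big)\le(3/\eps)^k\delta N.
\label{eq:K}
\end{equation}
\end{theorem}

\begin{proof}
We have $K_0=0$. At step $k$, let $Y=(M_{k-1},\mu^{k-1},D_k)$ and $\rho(x)\propto W_k(D_k|x)\mu^{k-1}(x)$. Compare the law of $(x,D_k)$ given $(M_{k-1},\mu^{k-1})$ with $\mu^{k-1}(x)W_k(D_k|x)$. Their expected divergence is
\[
K_{k-1}+I(D_k;M_{k-1},\mu^{k-1}|x)\le K':=K_{k-1}+\gamma N.
\]
By the chain rule, $\E\KL(P(\cdot|Y)\|\rho)\le K'$. In particular, \eqref{eq:program} is almost surely well defined.

Let $P_i$ be the law of $x_i$ given $(Y,S_k)$, and put $\mathcal H=\sum_iH(x_i|Y,S_k)$. Lemma~\ref{lem:hints}(a) and $r(\nu)\ge e^{-\eta}\nu$ give
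\begin{equation}
-\E\log\mu^k(x)-\mathcal H=\sum_i\E\KL(P_i\|\mu_i^k)\le K'/\eps+\eta N.
\label{eq:marg}
\end{equation}

Apply Theorem~\ref{thm:entropy} with $Z=(\mu^{k-1},D_k,S_k)$ and $M=(M_{k-1},M_k,\mu^k)$. The observation $Z$ is symmetric because the program commutes with permutations; the learner need not. The pair $(Z,M)$ carries the same information as $(Y,S_k)$. The measure $\nu^k$, which is $\rho$ conditioned on $S_k$, is $Z$-measurable. So \eqref{eq:split} gives
\[
I(x;M|Z)\le\E\KL\big(P(\cdot|Y,S_k)\,\|\,\nu^k\big)\le K'.
\]
Also $H(M)\le2m+Nq\log(q/\eta+2)$. Removing $S'$ with Lemma~\ref{lem:hints}(b), we obtain
\begin{equation}
H(x|M_k,\mu^k)\ge H(x|M)\ge\mathcal H-K'-\frac{\lceil\sqrt N\rceil\log q}{\eps}-c_q\frac{H(M)+N}{\log N}.
\label{eq:lower}
\end{equation}

Since $K_k=-\E\log\mu^k(x)-H(x|M_k,\mu^k)$, the terms $\mathcal H$ in \eqref{eq:marg} and \eqref{eq:lower} cancel. For a suitable $c_q'$ this leaves $K_k\le(2/\eps)(K_{k-1}+\delta N)$. By induction $K_k+\delta N\le(3/\eps)^k\delta N$, which proves \eqref{eq:K}.

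At $k=B$, the right side of \eqref{eq:marg} is at most $(3/\eps)^B\delta N$. The learner's output is a function of $(Y,S_B)$, so its risk is at least the average Bayes risk under the $P_i$. Under $P_i$, the Bayes action for $\mu_i^B$ has excess risk at most twice the total variation distance between $P_i$ and $\mu_i^B$. The inequalities of Pinsker and Jensen give \eqref{eq:onepass}.
\end{proof}

Take $\gamma=0$, $m=o(N\log N)$ and $\eta=1/\log N$. Then $\delta\to0$ and the program itself uses $o(N\log N)$ bits. It is therefore asymptotically optimal in that class, for all losses at once. The bound is uniform over likelihoods, and $\eps$ may tend to zero as long as $(3/\eps)^B\delta\to0$. Equation \eqref{eq:K} adds that the product measure is accurate to order $o(N)$ even for an observer who also sees the competitor's memory.

\subsection{Several passes and expectation propagation}
When a batch is revisited, its earlier contribution must be removed from the prior. EP does this by keeping a factor $h_{b,i}$ for each batch and coordinate. The tilted measure of batch $b$ at time $t$ is
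\begin{equation}
\rho_b^t(x)\propto W_b(D_b^t|x)\prod_{i=1}^N\Big[P_X(x_i)\prod_{c\ne b}h_{c,i}(x_i)\Big].
\label{eq:tilted}
\end{equation}
Here the factors are those held after visit $t$, and $W_b(D_b^t|x)$ includes the indicators of the hints.

Algorithm~\ref{alg:ep} is a finite-precision form of EP. It sorts the coordinates into bins using a slightly noisy quantizer, and stores the average marginal of each bin. We set $\kappa=\frac12(\eta/|\mathcal L|)^T\min_aP_X(a)$.

\begin{algorithm}[ht]
\caption{Finite-precision expectation propagation}
\label{alg:ep}
\begin{algorithmic}[1]
\State set $h_{b,i}\equiv1$ and $\mu_0=P_X$, and give each coordinate $i$ the empty word $w_{0,i}$
\For{$t=1,\dots,T$, with $b=b_t$}
\State compute the marginals $\nu_i^t$ of $\rho_b^t$
\State independently for each $i$, let $s_{t,i}=r(\nu_i^t)$ with probability $1-\eta$, else draw it uniformly from $\mathcal L$
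\State append $s_{t,i}$ to $w_{t-1,i}$ to form $w_{t,i}$
\State for each word $w$ in use, let $\mu_t(a|w)$ be the average of $\nu_i^t(a)$ over $\{i:w_{t,i}=w\}$
\State replace $\mu_t(a|w)$ by $\max\{\mu_t(a|w),\kappa\}$, rounded up to a multiple of $1/N$
\State set $h_{b,i}(a)=\mu_t(a|w_{t,i})\big/\big[P_X(a)\prod_{c\ne b}h_{c,i}(a)\big]$
\EndFor
\State output the Bayes actions for the $\nu_i^T$
\end{algorithmic}
\end{algorithm}

The state $C_t$ consists of the words and the tables $\mu_1,\dots,\mu_t$. It determines all the factors, and takes $O(N)$ bits for fixed $T$ and $\eta$.

One structural fact is used repeatedly. Given $x$, the batches, each with its hints and the coins used at its visits, are independent. Each update of a learner or of EP is a function of earlier states and of one of these objects. Fixing the past states of both procedures is thus a product event, and conditioning on it preserves the independence. We call this the \emph{rectangle property}.

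\begin{lemma}[EP tracks the posteriors]\label{lem:ep}
For fixed $B,T,\eps,\eta$, every $t\le T$ and every batch $c$,
\[
J_{t,c}:=\E\KL\big(P(\cdot|C_t,D_c^t)\,\|\,\rho_c^t\big)=o(N).
\]
\end{lemma}

The proof is in Appendix~\ref{app:ep}.

\begin{theorem}[Any bounded schedule]\label{thm:ep}
Fix the schedule, $\eps$ and $\eta$, and let $\zeta=3\eta+\eta\log(q/\eta)$. Every learner with $m=o(N\log N)$ bits satisfies
\[
\limsup_{N\to\infty}\big[\risk(\mathrm{EP})-\risk(\mathrm{learner})\big]\le\sqrt{2(3/\eps)^T\zeta},
\]
and the right side tends to zero with $\eta$. This remains true if the learner may consult all its past states.
\end{theorem}

\begin{proof}
Let $\Pi_t=(M_1,\dots,M_t)$ and $u_t=I(x;\Pi_t|C_t)/N$, so that $u_0=0$. Fix $t$, and write $b=b_t$, $C=C_{t-1}$ and $D=D_b^{t-1}$. We first show that
\begin{equation}
I(x;\Pi_{t-1}|C,D)=\sum_{j<t}I(x;M_j|\Pi_{j-1},C,D)\le Nu_{t-1}.
\label{eq:internal}
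\end{equation}
If $b_j=b$, then $M_j$ is a function of $(\Pi_{j-1},D)$ and the $j$-th term vanishes. Otherwise, the rectangle property makes $M_j$ independent of $D$ given $(x,\Pi_{j-1},C)$. The term is then at most $I(x,D;M_j|\Pi_{j-1},C)=I(x;M_j|\Pi_{j-1},C)$. Summing gives \eqref{eq:internal}.

Let $Y=(\Pi_{t-1},C,D)$. By \eqref{eq:split}, \eqref{eq:internal} and Lemma~\ref{lem:ep}, we have $\E\KL(P(\cdot|Y)\|\rho_b^{t-1})\le Nu_{t-1}+o(N)$. The measure $\rho_b^t$ is $\rho_b^{t-1}$ conditioned on $S_t$. With $P_i$ the law of $x_i$ given $(Y,S_t)$, Lemma~\ref{lem:hints}(a) gives
\begin{equation}
\sum_i\E\KL(P_i\|\nu_i^t)\le Nu_{t-1}/\eps+o(N).
\label{eq:epmarg}
\end{equation}

Put $\mathcal H=\sum_iH(x_i|Y,S_t)$. From $C_t$ one can predict $x_i$ by the law $(1-\eta)s_{t,i}+\eta/q$. Its logarithmic loss is at most $-\log\nu_i^t(x_i)+3\eta$ when $s_{t,i}=r(\nu_i^t)$, and is always at most $\log(q/\eta)$. Hence
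\[
H(x|C_t)\le\mathcal H+Nu_{t-1}/\eps+\zeta N+o(N).
\]

Next apply Theorem~\ref{thm:entropy} with the symmetric observation $Z=(C_t,D_b^t)$ and with $M=(\Pi_t,C_t)$. We have $H(M)=o(N\log N)$ and $P(\cdot|Z,M)=P(\cdot|Y,S_t)$. Since $\rho_b^t$ is $Z$-measurable, \eqref{eq:split} gives $I(x;M|Z)\le Nu_{t-1}+o(N)$. With Lemma~\ref{lem:hints}(b),
\[
H(x|\Pi_t,C_t)\ge\mathcal H-Nu_{t-1}-o(N).
\]

Subtracting gives $u_t\le(2/\eps)u_{t-1}+\zeta+o(1)$, so $u_t\le(3/\eps)^{t-1}\zeta+o(1)$. Insert this in \eqref{eq:epmarg} at $t=T$, and conclude by Pinsker's inequality as before.
\end{proof}

Theorem~\ref{thm:ep} is also a statement about distributed inference. If $B$ machines each hold a batch and broadcast messages of $o(N\log N)$ bits in turn, then exchanging EP factors is optimal after every fixed number of rounds.

\section{Sharpness and phase transitions}
\label{sec:examples}
\subsection{The memory scale and the hints are both necessary}
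Let $x$ be uniform on $\{0,1\}^N$, with $N$ even. Let the first batch be a random perfect matching with the parity of each pair. Let the second reveal each bit with probability $1/2$. The program ends up knowing an expected fraction at most $1/2+3\eps$ of the bits. For any $c>0$, a learner with $cN\log N$ bits can store $\beta N$ pairs for some $\beta=\beta(c)>0$, and it then learns a fraction $1/2+\beta/2$. For small $\eps$ this is strictly better, so $o(N\log N)$ cannot be replaced by $cN\log N$.

Now let the first batch reveal $x$ up to a global flip, and let the second reveal one random coordinate. Without hints the program learns a single bit, whereas $N$ bits of memory suffice to recover $x$. So hints cannot be dropped from the general statement. In a model where their effect on the limiting risk of the program vanishes as $\eps\to0$, the program is optimal without them.

\subsection{Sparse linear regression with non-Gaussian designs}
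Let $\tilde x$ have i.i.d.\ Gauss--Bernoulli coordinates, as in \cite{mktz}. Let each batch consist of $\alpha_bN$ measurements $y=\Phi\tilde x+\sqrt\Delta\,\xi$, with $\Delta>0$ and standard Gaussian noise $\xi$. The entries of $\Phi$ are i.i.d.\ with mean zero and variance $1/N$, and their law is otherwise arbitrary.

Let $x_i$ be a finite quantization of $\tilde x_i$ with mean-squared distortion at most $d$ and values of size $O(\sqrt{\log(1/d)})$. The capacity bound for the Gaussian channel gives
\[
\gamma\le\frac1N\max_kI(\tilde x;D_k|x)\le\frac{\alpha_bd}{2\Delta}.
\]
The coefficient of $\gamma$ in Theorem~\ref{thm:onepass} does not depend on $q$. After clipping the estimates, the squared loss on $x$ is $O(\log(1/d))$. With $\eta=1/\log N$, the program run on $x$ therefore has asymptotic mean-squared error at most $O(d^{1/4}\log(1/d))$ above that of any one-pass learner with $o(N\log N)$ bits. This gap vanishes with $d$.

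\subsection{Sparse planted models}
Fix an arity $k$, a finite label set and a non-negative weight function $\psi\not\equiv0$. Given $x$, draw $\alpha N$ independent samples $(i_1,\dots,i_k,y)$ with probability proportional to $\psi(y;x_{i_1},\dots,x_{i_k})$, or uniformly if all weights vanish. This covers sparse block models, planted satisfiability and noisy parities. The samples take $\Theta(N\log N)$ bits to write down, so $o(N\log N)$ bits means a vanishing fraction of the data.

We use the standard local convergence of such factor graphs: for each fixed depth, the empirical law of the neighbourhoods, marked with the signal, converges in probability to the law of a multi-type Poisson tree (see e.g.\ \cite{coja}). On that tree, reveal the labels, and reveal each signal value independently with probability $\eps$. Let $\risk_{\rm BP}(\eps)$ be the infimum over finite depths of the Bayes risk at the root. It is the limiting risk of belief propagation with this side information.

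\begin{corollary}\label{cor:sparse}
Any learner that reads the samples one at a time, makes a bounded number of passes and uses $o(N\log N)$ bits satisfies
\[
\liminf_{N\to\infty}\risk\ \ge\ \lim_{\eps\downarrow0}\risk_{\rm BP}(\eps).
\]
\end{corollary}

\begin{proof}
Split the stream into $B$ equal batches, with $B$ so large that the factor graph of each batch is subcritical. The learner then follows a schedule of bounded length $T$. By Theorem~\ref{thm:ep}, it suffices to show that $\liminf\risk(\mathrm{EP})\ge\risk_{\rm BP}(T\eps)$ for every $\eta$ and every $\eps<1/T$.

Mark the graph with labels, batch numbers, hints and the coins of Algorithm~\ref{alg:ep}. Define the $t$-exploration of $i$ as its component in batch $b_t$, together with the $(t-1)$-explorations of the vertices of that component. The $0$-exploration is the vertex itself.

Vertices with isomorphic marked $t$-explorations have the same marginal $\nu^t$ and the same word. Indeed, by induction their components carry the same words, and hence the same factors. There is then a permutation that sends one vertex to the other and preserves \eqref{eq:tilted}. This uses that the normalization of the sampling probabilities depends on $x$ only through its empirical distribution.

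By subcriticality, for every $\theta>0$ there is a depth $d$ such that the expected fraction of $T$-explorations reaching depth $d$ is at most $\theta$. For the remaining vertices, EP assigns equal actions to isomorphic marked neighbourhoods of depth $d$.

Condition on the sizes of the hints. The empirical law of these neighbourhoods, together with the value at the root, converges in probability to the corresponding law on the tree. The convergence is in total variation, because the space is countable. On the tree, values are revealed independently with probability at most $T\eps$, and the batch numbers and coins carry no information. So every assignment of actions to isomorphism classes, even a data-dependent one, has empirical loss at least $\risk_{\rm BP}(T\eps)-o(1)$ in probability. Let $\theta\to0$.
\end{proof}

Wherever the right side of Corollary~\ref{cor:sparse} exceeds the Bayes risk, as predicted in the hard phase of these models \cite{decelle}, no such learner can close the gap. For one pass we can also obtain explicit optimal curves.

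\begin{corollary}\label{cor:xor}
Let $x$ be uniform on $\{0,1\}^N$ and $k\ge2$. Reveal each bit with probability $f_0\in(0,1)$, and then stream the parities of $\alpha N$ uniformly random $k$-subsets. The smallest asymptotic bit error rate of a one-pass learner that reads one parity at a time with $o(N\log N)$ bits is $(1-f(\alpha))/2$, where
\[
f'=k(1-f)f^{k-1},\qquad f(0)=f_0 .
\]
\end{corollary}

\begin{proof}
Treat the revealed bits as one batch, and split the parities into $B>k(k-1)\alpha$ equal batches. All marginals in \eqref{eq:program} are point masses or uniform, and $r$ fixes both kinds. The program thus keeps the bits that have been determined.

Each batch is subcritical and independent of the set of known bits. On a tree, a bit is determined exactly when it is found by repeatedly solving parities with one unknown. Up to an error that vanishes with $\eps$, the known fraction after $j$ batches of parities therefore tends to the unique solution of
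\[
1-f_j=(1-f_{j-1})\exp\big(-k\alpha f_j^{k-1}/B\big).
\]
Theorem~\ref{thm:onepass}, with $\eps\to0$, gives the lower bound $(1-f_B)/2$. The recursion is an implicit Euler scheme for $-\log(1-f)$, so $f_B\to f(\alpha)$ as $B\to\infty$.

Conversely, record a bit whenever the current parity has exactly one unknown. This uses $O(N)$ bits, and the known fraction follows the stated equation by the differential equation method \cite{wormald}.
\end{proof}

\section{Rotation symmetry and matrix factorization}
\label{sec:gauss}
The scale $N\log N$ is the logarithm of the size of the permutation group. The orthogonal group has dimension of order $N^2$, and the same strategy then reaches that scale.

Let $x\in\mathbb R^{N\times R}$ have i.i.d.\ standard Gaussian entries, with $R$ fixed, and let the batches be independent given $x$. We make two assumptions.
\begin{enumerate}
\item[(R1)] The orthogonal group acts on each batch, and $(Ox,OD_1,\dots,OD_B)$ has the law of $(x,D_1,\dots,D_B)$ for every $O\in\mathrm O(N)$.
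\item[(R2)] For some $\lambda$ independent of $N$, each batch can be simulated from $\sqrt\lambda\,x+g$, where $g$ is a standard Gaussian matrix.
\end{enumerate}

The clustering model of \cite{mktz,lesieur} is an example. The columns of $x$ are the centroids, and a batch has $\alpha_bN$ points $xv/\sqrt N+\sqrt\Delta\,\xi$, each with a hidden uniformly random basis vector $v\in\mathbb R^R$. Given the labels, the batch is a Gaussian observation of each centroid, so (R2) holds with $\lambda=\alpha_b/\Delta$. Another example is $y=\varphi(\Phi x+\sqrt\Delta\,\xi)$, for any map $\varphi$ and any observed right-rotation-invariant design $\Phi$ of bounded operator norm.

A hint is now a pair $(\tau,\tau x+\sqrt\tau g)$ with $\tau$ uniform on $[0,\eps]$. Put $\sigma^2=1/(1+B(\lambda+\eps))$. The \emph{Gaussian program} keeps a matrix $a^k\in\mathbb R^{N\times R}$, starting from $a^0=0$. Its belief $\mu^k$ has independent rows $\mathcal N(a_i^k,\Sigma(a^k))$. Here $\Sigma(a)$ is $I_R-a^{\top}a/N$ with its eigenvalues raised to at least $\sigma^2/2$. At step $k$, the program computes the posterior mean $\hat x^k$ under the prior $\mu^{k-1}$, given the batch and the hint. It stores $a^k=\hat x^k+\sqrt\eta\,g_k$, where fresh Gaussian noise takes the place of rounding. It outputs $\hat x^B$.

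\begin{theorem}[Subquadratic memory]\label{thm:gauss}
Assume (R1) and (R2), and fix $B$ and $\eps$. Every one-pass learner with $m=o(N^2)$ bits and output $\hat x$ satisfies
\[
\limsup_{\eta\to0}\ \limsup_{N\to\infty}\ \frac1N\Big[\E\|\hat x^B-x\|_F^2-\E\|\hat x-x\|_F^2\Big]\le0 .
\]
\end{theorem}

The proof, in Appendix~\ref{app:gauss}, uses $o(N)$ replicas and replaces their empirical distribution by their Gram matrix. For clustering, the theorem says that one estimate of each centroid is as useful as any summary that is small compared with a batch. This holds for every number of clusters and on both sides of the detectability transition.

\section{Conclusion}
\label{sec:conclusion}
In a symmetric model with small hints, the information lost by the product approximation is information that no small memory could have kept. The mini-batch program of \cite{mktz}, and EP for several passes, therefore give the limits of streaming inference at this memory scale. Our results leave three matters unaddressed. The number of visits is bounded, or grows very slowly. For dense models with non-Gaussian priors, our argument stops at $N\log N$ bits. Finally, we say nothing about the time needed to compute the marginals of a single batch.

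\appendix
\section{Proof of Lemma~\ref{lem:ep}}
\label{app:ep}
Let $p_t(a,w)$ be the empirical distribution of the pairs $(x_i,w_{t,i})$. We use the same letter for its marginals and conditionals. With probability $(\eta/|\mathcal L|)^t$, independently of $x$, a coordinate receives a prescribed word through random symbols alone. Hence all the $p_t(a,w)$ exceed $\kappa$ with probability tending to one.

We prove by induction on $t$ that $J_{t,c}=o(N)$ for all $c$, and that
\begin{equation}
\max_{a,w}\big|\mu_t(a|w)-p_t(a|w)\big|\to0\quad\text{in probability}.
\label{eq:calib}
\end{equation}
At $t=0$ we have $J_{0,c}=0$, and \eqref{eq:calib} is the law of large numbers. Let $t\ge1$ and $b=b_t$.

\paragraph{The new table.}
Apply Lemma~\ref{lem:hints} with $Y=(C_{t-1},D_b^{t-1})$, together with Pinsker's inequality. By part (a) and $J_{t-1,b}=o(N)$, the $\nu_i^t$ are within $o(1)$ of the true marginals given $(Y,S_t)$, in expected average total variation. By part (b), the conditional covariances of $\mathbf1\{x_i=a\}$ and $\mathbf1\{x_j=a\}$ are $o(1)$ in expected average absolute value. The set $\{i:w_{t,i}=w\}$ is determined by $(Y,S_t)$ and independent coins. Therefore
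\[
\frac1N\sum_{i:\,w_{t,i}=w}\big(\mathbf1\{x_i=a\}-\nu_i^t(a)\big)\to0\quad\text{in }L^1 .
\]
With high probability $p_t(w)>\kappa$ and $p_t(a|w)>\kappa$. This gives \eqref{eq:calib}, since the floor at $\kappa$ can then only reduce the error.

\paragraph{The visited batch.}
The measure $\rho_b^t$ is $\rho_b^{t-1}$ conditioned on $S_t$. The state $C_t$ is computed from $(C_{t-1},D_b^t)$ and independent coins. So $J_{t,b}\le J_{t-1,b}$.

\paragraph{The other batches.}
Let $c\ne b$, so that $D_c^t=D_c^{t-1}$. Write $w_i=w_{t-1,i}$ and $s_i=s_{t,i}$. By the rectangle property, the law of $C_t$ given $(x,C_{t-1},D_c^t)$ is $P(C_t|x,C_{t-1})$. This law is invariant under the permutations that fix $x$ and the words $w_i$. Counting the orbit of $(s_i)$ under these permutations, as in Theorem~\ref{thm:entropy}, gives
\begin{equation}
P(C_t|x,C_{t-1})\le N^{O(1)}\prod_ip_t(s_i|x_i,w_i).
\label{eq:orbit}
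\end{equation}

We compare it with a memoryless channel. For the words $w$ in use, define
\[
\bar\mu(a|w)=\sum_sp_t(s|w)\,\mu_t(a|ws),\qquad
\Gamma(s|a,w)=\frac{p_t(s|w)\,\mu_t(a|ws)}{\bar\mu(a|w)}.
\]
The stochastic kernel $\Gamma$ depends on $C_t$ only through the new table and the frequencies of the words. These take at most $N^A$ values for a constant $A$. So
\[
Q(C_t|x,C_{t-1})=N^{-A}\prod_i\Gamma(s_i|x_i,w_i)
\]
has total mass at most one for \emph{every} $x$. By \eqref{eq:orbit},
\[
\frac1N\log\frac{P(C_t|x,C_{t-1})}{Q(C_t|x,C_{t-1})}
\le\sum_{a,w,s}p_t(a,ws)\log\left[\frac{p_t(a|ws)}{\mu_t(a|ws)}\cdot\frac{\bar\mu(a|w)}{p_{t-1}(a|w)}\right]+O\Big(\frac{\log N}N\Big).
\]
The sum lies in $[0,\log(q/\kappa)]$ and tends to zero in probability by \eqref{eq:calib}. Its expectation is thus $o(1)$.

It follows that the law of $(x,C_t)$ given $(C_{t-1},D_c^t)$ has expected divergence at most $J_{t-1,c}+o(N)$ from the sub-probability measure $\rho_c^{t-1}(x)Q(C_t|x,C_{t-1})$. The divergence between the two marginals of $C_t$ is non-negative. The chain rule therefore gives
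\[
\E\KL\big(P(\cdot|C_t,D_c^t)\,\|\,\tilde\rho\big)=o(N),\qquad
\tilde\rho(x)\propto\rho_c^{t-1}(x)\prod_i\frac{\mu_t(x_i|w_is_i)}{\bar\mu(x_i|w_i)} .
\]

The update multiplies $h_{b,i}$ by $\mu_t(\cdot|w_is_i)/\mu_{t-1}(\cdot|w_i)$. So $\rho_c^t$ is given by the same formula as $\tilde\rho$, with $\mu_{t-1}$ in place of $\bar\mu$. Both tables take values in $[\kappa,1]$. By \eqref{eq:calib} at times $t$ and $t-1$, both are within $o(1)$ of $p_{t-1}(a|w)$ in probability. On the common support of the two measures,
\[
\big|\log(\tilde\rho/\rho_c^t)\big|\le2N\max_{a,w}\big|\log\big(\bar\mu(a|w)/\mu_{t-1}(a|w)\big)\big|,
\]
and the right side has expectation $o(N)$. Hence $J_{t,c}=o(N)$. \qed

\section{Proof of Theorem~\ref{thm:gauss}}
\label{app:gauss}
Write $\phi$ for the standard Gaussian law of $x$ and for its density. By (R2), all batches, hints and states can be simulated from one Gaussian observation $G$ of $x$ with signal-to-noise ratio $B(\lambda+\eps)$. Given $G$, the entries of $x$ are independent Gaussians of variance $\sigma^2$.

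\subsection{The entropy bound}
\begin{lemma}\label{lem:gauss}
Let $Y=(Z,M)$ be simulated from $G$, where the law of $(x,Z)$ is rotation invariant. Suppose that $\E\Tr[\Cov(x|Y)^2]=O(N)$, with $x$ viewed as a vector in $\mathbb R^{NR}$. Let $F$ be independent of $x$ given $Y$, with $I(Y;F)=o(N^2)$. Put $\bar x=\E[x|Y]$, $e=x-\bar x$ and $\mathcal E=e^{\top}e/N$. Then
\begin{equation}
I(x;F)\le-\frac N2\,\E\log\det\mathcal E+I(x;M|Z)+o(N).
\label{eq:gaussentropy}
\end{equation}
Moreover, $\log\det\mathcal E$ is bounded in $L^2$, the smallest eigenvalue of $\mathcal E$ is at least $\sigma^2-o(1)$ in probability, and $\mathcal E-(I_R-\bar x^{\top}\bar x/N)\to0$ in $L^1$.
\end{lemma}

\begin{proof}
\emph{Projections.} Let $V\subset\mathbb R^N$ be a subspace of dimension $d=o(N)$ that is independent of $x$ given $Y$. Let $P_V$ be the projection onto it, and $\Omega_V=x^{\top}(I-P_V)x$. We may take $V$ independent of $(x,G)$ given $Y$. Given $(G,Y,V)$, choose a basis of $V^\perp$ in which the mean of $x$ occupies only the first $R$ rows. This shows that, conditionally,
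\begin{equation}
\Omega_V=\Omega'+\sigma^2\Omega'',
\label{eq:wishart}
\end{equation}
where $\Omega'\succeq0$, $\Omega''$ is an $R\times R$ Wishart matrix with $N-d-R$ degrees of freedom, and $\Omega'$, $\Omega''$ and $P_Vx$ are independent. Together with $\Omega_V\preceq x^{\top}x$, this shows that $\log\det(\Omega_V/N)$ is bounded in $L^2$. It also shows that the smallest eigenvalue of $\Omega_V/N$ is at least $\sigma^2-o(1)$ in probability.

Let $V'$ be spanned by $V$ and the columns of $\bar x$. Then $\Omega_V\succeq\Omega_{V'}=e^{\top}e-e^{\top}P_{V'}e$. By Cauchy--Schwarz,
\[
\E\|P_{V'}e\|_F^2\le\sqrt{R(d+R)\,\E\Tr[\Cov(x|Y)^2]}=o(N).
\]
Apply \eqref{eq:wishart} to $V'$. Since $\mathcal E\succeq\Omega_{V'}/N$ and $\E\Tr\mathcal E\le R$, the first two additional claims follow. By uniform integrability we also get
\begin{equation}
\E\log\det(\Omega_V/N)\ge\E\log\det(\Omega_{V'}/N)=\E\log\det\mathcal E-o(1).
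\label{eq:logdet}
\end{equation}
The error is uniform over all $V$ whose dimension is below a given $o(N)$ bound. The third additional claim follows from $x^{\top}x/N\to I_R$ and $\bar x^{\top}e/N=\bar x^{\top}P_{V'}e/N\to0$ in $L^1$.

\emph{Replicas.} Let $n=1+\lceil\sqrt{I(Y;F)}\,\rceil$, so that $n=o(N)$ and $I(Y;F)/n=o(N)$. Given $Y$, draw independent replicas $X=(x^1,\dots,x^n)$ from $P(\cdot|Y)$, independently of $F$. Let $P$ be the law of $X$. Superadditivity of the divergence from a product measure gives
\begin{equation}
nI(x;F)\le I(X;F)+\KL(P\|\phi^{\otimes n})\le I(Y;F)+\KL(P\|\phi^{\otimes n}).
\label{eq:g1}
\end{equation}

Let $Q$ be the law of $n$ replicas drawn given $Z$ alone. Both $Q$ and $\phi^{\otimes n}$ are rotation invariant, so they have the same conditional law given the Gram matrix $X^{\top}X$. Also $\KL(P\|Q)\le nI(x;M|Z)$. By the chain rule,
\begin{equation}
\KL(P\|\phi^{\otimes n})\le nI(x;M|Z)+\KL\big(P_{\rm Gram}\,\|\,\phi^{\otimes n}_{\rm Gram}\big).
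\label{eq:g2}
\end{equation}

\emph{The Gram matrix.} Let $V_j$ be the column span of $x^1,\dots,x^{j-1}$, which almost surely has dimension $d=(j-1)R$. Let $A_j\in\mathbb R^{d\times R}$ hold the coordinates of $P_{V_j}x^j$ in the Gram--Schmidt basis of $V_j$, and let $\Omega_j=(x^j)^{\top}(I-P_{V_j})x^j$. The Gram matrix is in bijection with the sequence $(A_j,\Omega_j)_{j\le n}$.

Under $\phi^{\otimes n}$ these variables are independent. Each $A_j$ is standard Gaussian, and each $\Omega_j$ is Wishart with $N-d$ degrees of freedom. The joint density $f_j$ of the pair satisfies
\[
-\log f_j=\frac{\|x^j\|_F^2}2+\frac{dR}2\log2\pi-\frac{N-d-R-1}2\log\det\Omega_j+\frac{(N-d)R}2\log2+\log\Gamma_R\Big(\frac{N-d}2\Big),
\]
where $\Gamma_R$ is the multivariate gamma function. Take expectations under $P$. Stirling's formula, $\E\|x^j\|_F^2=NR$ and the $L^2$ bound above give
\[
-\E\log f_j=-\frac N2\,\E\log\det(\Omega_j/N)+O(n+\log N).
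\]

The differential entropy of $(A_j,\Omega_j)$ given the earlier pairs is at least $-O(n)$. To see this, view $x^j$ as the signal and condition further, as in \eqref{eq:wishart}, on $G$, $Y$ and the earlier replicas. Then $A_j$ is Gaussian with entry variance $\sigma^2$ and is independent of $\Omega_j$. The entropy of $\Omega_j$ is at least that of $\sigma^2\Omega''$, which is positive for large $N$.

The chain rule and \eqref{eq:logdet} now bound the last term of \eqref{eq:g2} by $n\big[-\frac N2\E\log\det\mathcal E+o(N)\big]$. Substituting in \eqref{eq:g1} and dividing by $n$ proves \eqref{eq:gaussentropy}.
\end{proof}

\subsection{Induction over the batches}
We use two identities for the channel $\sqrt\tau\,x+g$. First, let $P$ and $Q$ be priors with finite second moments and posterior means $\bar x_P(\tau)$ and $\bar x_Q(\tau)$. Then \cite{verdu}
\[
\KL(P\|Q)=\frac12\int_0^\infty\E_P\|\bar x_P(\tau)-\bar x_Q(\tau)\|^2\,d\tau .
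\]
Second, the derivative in $\tau$ of the minimum mean-squared error is $-\E\Tr[\Cov^2]$, where $\Cov$ is the posterior covariance \cite{payaro}.

Let $K_k=\E\KL(P(\cdot|M_k,a^k)\|\mu^k)$. We show by induction that $\limsup_NK_k/N$ is finite and tends to zero with $\eta$. We have $K_0=0$.

At step $k$, let $Z=(a^{k-1},D_k,S_k)$, $Y=(Z,M_{k-1})$ and $F=(M_k,a^k)$, and define $\bar x$ and $\mathcal E$ as in Lemma~\ref{lem:gauss}. The law of $(x,Z)$ is rotation invariant because the program commutes with rotations. Updating with $D_k$, and then with $S_k$, leaves the expected divergence between the true posterior and the program's posterior at most $K_{k-1}$. So \eqref{eq:split} gives $I(x;M_{k-1}|Z)\le K_{k-1}$. Apply the two identities to the posteriors before the hint, and average over $\tau\in[0,\eps]$. This gives
\begin{equation}
\E\|\hat x^k-\bar x\|_F^2\le2K_{k-1}/\eps,\qquad\E\Tr[\Cov(x|Y)^2]\le NR/\eps .
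\label{eq:mean}
\end{equation}
In particular $\E\|\hat x^k\|_F^2=O(N)$. For fixed $\eta$, the capacity bound for the Gaussian channel gives $I(Y;F)\le m+O(N)=o(N^2)$. So Lemma~\ref{lem:gauss} applies.

Write $a=a^k$ and $\Sigma=\Sigma(a)$. Since $K_k=I(x;F)+\E\log[\phi(x)/\mu^k(x)]$, we obtain
\begin{equation}
\frac{K_k}N\le\frac{K_{k-1}}N+\frac12\,\E\left[\log\det\Sigma-\log\det\mathcal E+\Tr\Big(\Sigma^{-1}\frac{(x-a)^{\top}(x-a)}N\Big)-R\right]+o(1).
\label{eq:gK}
\end{equation}

Let $\omega^2=\E\|a-\bar x\|_F^2/N$. By \eqref{eq:mean}, $\omega^2\le2K_{k-1}/(\eps N)+R\eta$. By Cauchy--Schwarz and Lemma~\ref{lem:gauss}, both $(x-a)^{\top}(x-a)/N$ and $I_R-a^{\top}a/N$ are within $O(\omega+\omega^2)+o(1)$ of $\mathcal E$ in $L^1$.

Raising eigenvalues to $\sigma^2/2$ is a projection onto a convex set, so it is $1$-Lipschitz in Frobenius norm. By Lemma~\ref{lem:gauss}, it changes $\mathcal E$ and $\log\det\mathcal E$ by $o(1)$ in $L^1$. On that convex set, $\log\det$ is Lipschitz and the inverse is bounded. Hence \eqref{eq:gK} gives
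\[
K_k/N\le K_{k-1}/N+C(\omega+\omega^2)+o(1),
\]
with $C$ depending only on $R$ and $\sigma$. This completes the induction.

At $k=B$, the learner's output is a function of $Y$, so its squared error is at least $\E\|x-\bar x\|_F^2$. By orthogonality and \eqref{eq:mean}, the squared error of $\hat x^B$ exceeds this by at most $2K_{B-1}/\eps$. Divide by $N$, let $N\to\infty$, and then let $\eta\to0$. \qed

\end{document}
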